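# ON REGRESSION ADJUSTMENTS UNDER THE BEST POSSIBLE RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

Regression adjustment is biased in Neyman's model. We determine how much of the bias can be removed, in the worst case, by choosing the randomization. There are $n$ subjects, $p$ covariates, and a fixed number of treatment groups with prescribed sizes of order $n$. If the responses are bounded, the covariates have bounded kurtosis, and $p$ is at most a small multiple of $n$, the minimax bias of multiple regression has exact order $(p/n)^2$. The lower bound comes from an inequality valid at every assignment, and also covers regression with interactions. Suppose leverages are at most twice their average. Under mild conditions on the responses, a suitable design gives both estimators a centered normal limit when $p=o(n^{3/4})$. For some such covariates, no design can guarantee this when $p$ has order $n^{3/4}$ or more.

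**1. Introduction.** Freedman (2008) examined the multiple regression estimator in experiments with several treatments, using the model of Neyman (1923) and complete randomization. He found a bias term of order $1/n$. He also showed that the bias disappears in two cases, each of which restricts the responses. An investigator has no control over the responses, but does control the randomization. For additive effects, Cox (1956) proposed to repair the analysis of covariance by giving the assignments unequal probabilities. How far can such repairs go when effects are not additive?

The question matters most when there are many covariates. Under complete randomization, the bias term can have order $p/n$, so it competes with the standard error once $p$ has order $\sqrt n$. Lei and Ding (2021) develop this theory for the regression with interactions recommended by Lin (2013). Subsequent work allows more covariates by changing the estimator. Here the estimator is left alone, and we optimize over all randomizations.

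Roughly, a good randomization squares the bias, and in the worst case none does better. Section 2 gives the lower bound. It includes populations where regression declares a significant effect at every assignment, although the true average effect is zero and the unadjusted estimate is always exactly right. Section 3 gives a design that attains the bound. Section 4 locates the resulting threshold for inference at $p=n^{3/4}$. Proofs are collected in a Technical Appendix.

There are $n$ subjects and $k\ge2$ treatments. Subject $i$ has response $y_{it}$ to treatment $t$. These numbers form a fixed $n\times k$ matrix $y$, with columns $y_t$ and rows $y_{i\cdot}$. Let

$$\beta_t=\frac1n\sum_i y_{it},\qquad \sigma^2=\frac1n|y|^2 .\tag{1}$$

The $\beta_t$ are the parameters of interest. For a vector or matrix, $|\cdot|^2$ is the sum of the squared entries.

An *assignment* is an $n\times k$ matrix $U$ of 0's and 1's, with a single 1 in each row. Column $U_t$ is the dummy variable for group $t$. That group has size $n_t$, and $\pi_t=n_t/n$. We observe $Y_i=\sum_tU_{it}y_{it}$. Two conditions are in force throughout.

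CONDITION #1. Every group has $n_t\ge\alpha n$, where $\alpha>0$ is fixed.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Notice that $k\le1/\alpha$.

CONDITION #2. The covariates form an $n\times p$ matrix $Z$, with $p\ge1$, whose columns are centered and orthonormal.

Apart from the centering, this only fixes a basis. Let $X=(n^{-1/2}\mathbf 1,Z)$, with $d=p+1$ columns and with rows $x_i'$. The *leverage* of subject $i$ is $h_i=|x_i|^2$. Put

$$\kappa=\max_ih_i,\qquad \Lambda=\sum_ih_i^2 .\tag{2}$$

The leverages sum to $d$, so $d^2/n\le\Lambda\le d\kappa\le n\kappa^2$. The ratio $n\Lambda/d^2$ is a multivariate kurtosis. It is at most $L$ if every column of $\sqrt nX$ has fourth moment at most $L$, which is Freedman's moment condition on the covariate.

We consider three estimators of $\beta$. The *ITT estimator* uses the group averages of $Y$. The *multiple regression estimator* consists of the coefficients of $U$ when $Y$ is regressed on $U,Z$. The *interacted estimator* consists of the intercepts when $Y$ is regressed on $\mathbf 1,Z$ separately in each group.

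A *design* is a probability distribution on assignments. It may depend on $Z$ in any way, but not on $y$. It must be carried by assignments at which the estimator under discussion is defined, that is, the regressions have full rank. Group sizes are prescribed unless we say otherwise.

EXAMPLE 1. Six subjects are to be split into two groups of three. Table 1 gives the responses, and one covariate before rescaling. Both treatments have average response 0.

TABLE 1. *A population of six subjects*

| Subject | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $y_1$ | 5 | −1 | −1 | −1 | −1 | −1 |
| $y_2$ | −5 | 1 | 1 | 1 | 1 | 1 |
| $z$ | 0 | 3 | 3 | −2 | −2 | −2 |

Table 2 covers all 20 assignments. The ITT estimate is always right, and the regression estimate is always too big. No choice of probabilities can remove the bias.

TABLE 2. *Estimates of $\beta_1-\beta_2$*

| Values of $z$ grouped with subject 1 | Assignments | ITT | Regression |
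|---|---|---|---|
| 3, 3 | 2 | 0 | 8 |
| 3, −2 | 12 | 0 | 1/22 |
| −2, −2 | 6 | 0 | 32/29 |

**2. A lower bound for all designs.** The example has two features that carry over to large experiments. Some subjects sit at the mean of the covariates, and the others cannot be divided evenly.

Let the covariates code a factor with $d$ levels, such as the clinic where the subject was recruited. The factor is missing for a set $J$ of subjects, with

$$0<\theta=\#J/n\le\alpha/2 .$$

Missing values of each level dummy are replaced by the average of the observed values. After centering, the columns of $Z$ span the vectors that vanish on $J$, are constant on each level, and sum to 0.

Let $\ell_1,\dots,\ell_d\ge1$ be the sizes of the levels. Write $\|x\|$ for the distance from $x$ to the nearest integer, and set

$$\mu=\min_f\sum_{a=1}^d\frac{\|f\ell_a\|^2}{\ell_a}.\tag{3}$$

The minimum is over multiples $f$ of $1/(n-\#J)$ in $[\alpha/2,1-\alpha/2]$.

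We use $k$ populations with 0–1 responses. In population $t$, the members of $J$ respond to treatment $t$ with a 1, and all other responses are 0. Thus $\beta_t-\beta_s=\theta$ for $s\ne t$. Let

$$D_{ts}=\hat\beta_t-\hat\beta_s-\theta$$

be the error in estimating this difference, computed in population $t$.

THEOREM 1. *Take the covariates just described, and let $\hat\beta$ be the multiple regression estimator or the interacted estimator. At every assignment where Condition #1 holds and $\hat\beta$ is defined,*

$$\sum_t\sum_{s\ne t}\frac{\pi_t\pi_s}{1-\pi_t}\,D_{ts}\ \ge\ \frac{\theta\mu}{n}.\tag{4}$$

*The weights are positive and sum to 1. Consequently:*

(i) *Under any design with prescribed group sizes, some pair has $E(D_{ts})\ge\theta\mu/n$.*

(ii) *Under any design, even one with random group sizes satisfying Condition #1, some pair has $P(D_{ts}\ge\theta\mu/n)\ge1/k^2$.*

Why should $\mu$ be large? Two levels of sizes $\ell$ and $\ell+1$ cannot both be split in a proportion close enough to $f$, unless $f$ is near 0 or 1. Using many such pairs gives the next result.

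COROLLARY 1. *If $2\le d\le\alpha n/4$, the factor can be chosen so that $\kappa\le2d/n$ and*

$$\theta\ge\frac\alpha4,\qquad \mu\ge\frac{\alpha^2d^2}{48\,n},\qquad \frac{\theta\mu}{n}\ge\frac{\alpha^3}{192}\Big(\frac dn\Big)^2 .$$

No subject here has more than twice the average leverage. Nor do the level sizes have to be contrived.

PROPOSITION 1. *Let $\#J=\lfloor\alpha n/2\rfloor$, and give the other subjects independent, uniformly distributed levels. Suppose $d/\log n\to\infty$ and $(d\log n)/n\to0$. With probability tending to 1, all levels are occupied, $\kappa\le3d/n$, and $\mu\ge\alpha^2d^2/(256n)$.*

With two equal groups, a single population defeats all designs at once.

EXAMPLE 2. Take $k=2$, $n_1=n_2$, $\alpha=1/2$, and the covariates of Corollary 1. Let $y_{i1}=1-\theta$ on $J$ and $y_{i1}=-\theta$ elsewhere. Let $y_2=-y_1$. Then $\beta_1-\beta_2=0$, and the ITT estimate of this difference is 0 at every assignment. The multiple regression estimate, wherever defined, is

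$$\frac{2\theta\rho}{1-\rho},\qquad\text{where }\ \rho=\frac{|Z'(U_1-U_2)|^2}{n}\ge\frac{4\mu}n .\tag{5}$$

Its nominal $t$-statistic is at least $d^2/(192\,n^{3/2})$. If $d/n^{3/4}\to\infty$, the $t$-statistic tends to infinity uniformly over assignments.

REMARKS. (i) These are worst-case results. They use subjects at the covariate mean, and say nothing against covariates that can be balanced exactly.

(ii) Cytrynbaum (2026) also obtains lower bounds for all designs from an inequality that holds assignment by assignment. His bounds concern the excess variance of the unadjusted estimator over smooth classes of response functions.

**3. Attaining the bound.** We now allow arbitrary covariates. A *fractional assignment* is a nonnegative $n\times k$ matrix $W$ whose rows sum to 1. A subject is *undecided* if the corresponding row has an entry strictly between 0 and 1.

The cube method of Deville and Tillé (2004) moves a fractional assignment at random, preserving exact balance, until only about $d$ subjects are undecided. Assigning those subjects creates the imbalance. If they have high leverage, the imbalance may be large. The next proposition controls who is left to the end.

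PROPOSITION 2. *Let $X$ be any $n\times d$ matrix with orthonormal columns whose span contains the constants, with $n\ge2$. Let $W^0$ be a fractional assignment with all entries at least $\alpha/2$. There is a random fractional assignment $W$, with set $F$ of undecided subjects, such that:*

(i) *$X'W=X'W^0$ and $E(W)=W^0$;*

(ii) *$\#F\le2kd$;*

(iii) *$P(i\in F)\le Ch_i$ for every $i$;*

(iv) *$\operatorname{var}\big(\sum_{i,t}b_{it}W_{it}\big)\le C(\log n)^2|b|^2$ for every $n\times k$ matrix $b$.*

Claim (iii) is the main point. Subject $i$ is left undecided with probability $O(h_i)$, and then contributes $O(h_i)$ to the squared imbalance. That is how the leverages get squared.

THEOREM 2. *Suppose $d\le\alpha n/(8k)$. For any covariates and prescribed group sizes, there is a design with $P(U_{it}=1)=\pi_t$ and $E|Z'U|^2\le C\Lambda$, under which the multiple regression estimator is always defined. For all responses,*

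$$|E(\hat\beta)-\beta|\le\frac Cn\Big[\sigma\Lambda+\Big(\Lambda\sum_ih_i^2|y_{i\cdot}|^2\Big)^{1/2}\Big].\tag{6}$$

*In particular, the bias is at most $C\sigma\kappa^2$. If all $|y_{it}|\le1$, it is at most $C\Lambda/n$.*

The left side of (6) is the actual bias, not a term in an expansion. Combining Theorem 2 with Theorem 1 and Corollary 1 gives the minimax rate.

COROLLARY 2. *Let $2\le d\le\alpha n/(8k)$ and $L\ge2$, and prescribe the group sizes. For the multiple regression estimator,*

$$c\Big(\frac dn\Big)^2\le\ \sup_Z\ \inf_{\rm designs}\ \sup_y\ \max_{s,t}\big|E(\hat\beta_t-\hat\beta_s)-(\beta_t-\beta_s)\big|\ \le CL\Big(\frac dn\Big)^2 .$$

*Here $Z$ ranges over covariates with $n\Lambda/d^2\le L$, and $y$ over responses in $[0,1]$.*

REMARKS. (i) In Freedman's setting there are three treatments and one covariate with bounded fourth moment. For bounded responses, his order $1/n$ can be reduced by design to $1/n^2$. In general it can be reduced no further.

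(ii) The dependence on $\Lambda$ is also right for uneven leverages. If the levels in Section 2 can be matched in pairs whose sizes differ by 1, then $\mu\ge\alpha^2\Lambda/32$. For $\theta$ bounded away from 0, the lower bound then has order $\Lambda/n$.

(iii) Counting the undecided subjects bounds the expected squared imbalance by a multiple of $d\kappa$. The guarantee for the Gram–Schmidt walk of Harshaw et al. (2024) likewise involves the largest covariate vector. The quantity $\Lambda$ is never larger than $d\kappa$, and is controlled by fourth moments. For the cube method in experiments, see Davezies, Hollard and Vergara Merino (2024).

(iv) The proof of Proposition 2 uses the linear-algebra rounding of Beck and Fiala (1981), and random steps with controlled covariance as in Bansal (2019). The final rounding along cycles is that of Gandhi et al. (2006). The new ingredient is the way subjects are taken in stages, which yields claim (iii).

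**4. Asymptotics with many covariates.** Small bias does not by itself justify a confidence interval. We therefore modify the design so that it agrees with a complete randomization on most subjects. This also lets us treat the interacted estimator. Let $e_t=y_t-XX'y_t$ be the population residuals for treatment $t$.

THEOREM 3. *Suppose $n\ge C$ and $\kappa\le(\log n)^{-8}$, and prescribe the group sizes. There is a design $U$ under which all three estimators are defined. It can be constructed jointly with a random assignment $U^0$ whose law is within $n^{-10}$ of complete randomization in total variation. For all responses, all $t$, and either regression estimator,*

$$|E(\hat\beta_t)-\beta_t|\le C\sigma\kappa^2,\tag{7}$$

$$E\Big|\hat\beta_t-\beta_t-\frac{e_t'U^0_t}{n_t}\Big|\le C\sigma\Big(\kappa^2+\frac1{\sqrt{n\log n}}\Big).\tag{8}$$

*For the ITT estimator, (8) holds without the term $\kappa^2$.*

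Now let $n\to\infty$ with $k$ fixed.

CONDITION #3. The fractions $\pi_t$ converge, $\sigma$ is bounded, $\max_{i,t}y_{it}^2/n\to0$, and $e_s'e_t/n\to S_{st}$ for all $s,t$.

A bound on the fourth moments of the responses is enough for the two middle requirements. Put

$$\Sigma=\operatorname{diag}(S_{tt}/\lim\pi_t)-S .$$

Let $\hat S_t$ be the mean squared residual from the separate regression in group $t$.

THEOREM 4. (i) *Assume Condition #3 and $\kappa=o(n^{-1/4})$. Under the design of Theorem 3, $\sqrt n(\hat\beta-\beta)$ converges in law to $N(0,\Sigma)$ for all three estimators, and $\hat S_t\to S_{tt}$ in probability. For the ITT estimator, $\kappa\le(\log n)^{-8}$ suffices.*

(ii) *Suppose $\liminf d/n^{3/4}>0$ and $d\le\alpha n/4$, and take the covariates of Corollary 1. For either regression estimator, and any sequence of designs with prescribed group sizes, at least one of the variables $\sqrt nD_{ts}$ fails to converge in law to a centered normal.*

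Among covariates with $\kappa\le2d/n$, then, the threshold is $p=o(n^{3/4})$, with no logarithmic gap.

REMARKS. (i) Since $S$ is nonnegative definite, part (i) makes $\sum_tc_t^2\hat S_t/n_t$ an asymptotically conservative variance for $\sum_tc_t\hat\beta_t$.

(ii) The matrix $\Sigma$ is the one obtained for the interacted estimator under complete randomization with fixed $p$. With the present design, multiple regression and ITT attain it too. The loss of precision in Freedman's Example 4 does not arise.

(iii) Under complete randomization, Lei and Ding (2021) prove normality of the interacted estimator when $\kappa p\to0$. For leverages of order $p/n$, this means $p=o(\sqrt n)$. They get close to $n^{2/3}$ if the leverages are nearly equal, or if a bias correction is added. Part (i) needs neither.

(iv) The threshold applies to least squares as ordinarily computed. Modified estimators are studied by Chang, Middleton and Aronow (2024), Chiang, Matsushita and Otsu (2025), Lu, Yang and Wang (2025), and Song (2025). Some of these go beyond $n^{3/4}$, as does ITT in part (i). Chiang et al. also arrive at the exponent $3/4$, but for a cross-fitted estimator under complete randomization. Kelley and Wager (2026) compare the two regressions to second order for fixed $p$.

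**5. Consequences for practice.** The constants above have not been optimized, and we make no numerical claims for trials of moderate size. Some qualitative points do follow.

(i) Balancing the covariates at the design stage can reduce the bias of regression by an order of magnitude in $p/n$.

(ii) After such a design, the unadjusted comparison should be reported. In Theorem 4 it is as precise as regression, and it remains valid with more covariates.

(iii) Mean imputation puts subjects at the center of the covariate space, which is what Section 2 exploits. Our examples no longer apply if an indicator for missingness is included. Zhao and Ding (2024) recommend that practice on other grounds.

## TECHNICAL APPENDIX

Write $N=\operatorname{diag}(n_1,\dots,n_k)$ and $M=Z'U$, with columns $M_t$. Inequalities between symmetric matrices are in the nonnegative definite sense. Eliminating the slopes from the normal equations for multiple regression gives

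$$(N-M'M)\hat\beta=U'Y-M'Z'Y,\qquad \sum_sn_s\hat\beta_s=\sum_iY_i .\tag{A1}$$

The regression has full rank exactly when $N-M'M$ is positive definite.

PROOF OF THEOREM 1. Fix the assignment and $t$. Let $J_t$ be the number of members of $J$ in group $t$, and let $f=(n_t-J_t)/(n-\#J)$. Then $f\ge\alpha/2$. The same holds for the other groups, so $f\le1-\alpha/2$.

Suppose group $t$ has $u_a$ subjects from level $a$. The projection of $U_t$ on the span of $Z$ equals $u_a/\ell_a-f$ on level $a$. Hence

$$|M_t|^2=\sum_a\frac{(u_a-f\ell_a)^2}{\ell_a}\ge\mu.\tag{A2}$$

Work in population $t$. Then $Y$ vanishes off $J$, so $Z'Y=0$. We claim that, for both estimators,

$$\hat\beta_t\ge\frac{J_t}{n_t-|M_t|^2}\ge\frac{J_t}{n_t}\Big(1+\frac\mu n\Big),\qquad\sum_{s\ne t}n_s\hat\beta_s\le0 .\tag{A3}$$

For multiple regression, (A1) gives $\hat\beta_t=J_t[(N-M'M)^{-1}]_{tt}$. A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the original entry. This and (A2) give the bound on $\hat\beta_t$. The second part of (A1) then gives $\sum_{s\ne t}n_s\hat\beta_s=J_t-n_t\hat\beta_t\le0$.

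For the interacted estimator, $\hat\beta_s=0$ when $s\neq t$. The normal equations in group $t$ give

$$\hat\beta_t=J_t/(n_t-M_t'G^{-1}M_t),\qquad G=Z'\operatorname{diag}(U_t)Z\le I .$$

The denominator is positive and at most $n_t-|M_t|^2$. This proves (A3).

By (A3),

$$\sum_{s\ne t}\frac{\pi_s}{1-\pi_t}D_{ts}\ge\frac{J_t}{n_t}\Big(1+\frac\mu n\Big)-\theta .$$

Multiply by $\pi_t$ and sum over $t$. Since $\sum_tJ_t=\theta n$, the result is (4). For (i), take expectations. For (ii), observe that at every assignment at least one of the $k(k-1)$ errors is $\theta\mu/n$ or more. □

PROOF OF COROLLARY 1. A subject in level $a$ has leverage $1/n+1/\ell_a-1/(n-\#J)\le1/\ell_a$. A subject in $J$ has leverage $1/n$. For $f$ as in (3),

$$\|f\ell\|+\|f(\ell+1)\|\ge\|f\|\ge\alpha/2 .\tag{A4}$$

So two levels of sizes $\ell,\ell+1$ contribute at least $\alpha^2/(8(\ell+1))$ to the sum in (3).

Give $\lfloor d/2\rfloor$ levels the size $\ell+1$, and the others the size $\ell$. Since $d\le\alpha n/4$, we can choose $\ell$ so that the number of subjects left for $J$ is between $\alpha n/4$ and $\alpha n/2$. Then $\ell\ge3n/(4d)-1/2\ge n/(2d)$, and $\ell+1\le2n/d$. There are at least $d/3$ disjoint pairs of levels. The stated bounds follow. □

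For Remark (ii) in Section 3, let $\omega$ be the sum of $1/(\ell+1)$ over the pairs. Then $\mu\ge\alpha^2\omega/8$, while $\Lambda\le1/n+\sum_a1/\ell_a\le4\omega$.

PROOF OF PROPOSITION 1. Let $\lambda=(n-\#J)/d\ge3n/(4d)$. By the binomial tail bound, all $\ell_a$ lie in $[\lambda/2,2\lambda]$ with probability tending to 1. This gives the bound on $\kappa$.

The $\ell_a$ are distributed as independent Poisson variables with mean $\lambda$, conditioned on their sum being $d\lambda$. That event has probability at least $c/\sqrt n$. Fix $f$, and call an integer $\ell$ *awkward* if $\|f\ell\|\ge\alpha/4$. By (A4), at least one of any two consecutive integers is awkward. In $[\lambda/2,2\lambda]$, consecutive Poisson probabilities differ by a factor of at most 2. So a Poisson variable is awkward with probability at least $1/4$, for large $n$.

By Hoeffding (1963), the chance that fewer than $d/8$ of the independent variables are awkward is at most $e^{-d/32}$. Allowing for the conditioning, and for at most $n$ values of $f$, gives $Cn^{3/2}e^{-d/32}\to0$. Off the exceptional events, $\mu\ge(d/8)(\alpha/4)^2/(2\lambda)\ge\alpha^2d^2/(256n)$. □

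DETAILS FOR EXAMPLE 2. Let $T=U_1-U_2$, so $Y_i=T_iy_{i1}$. Then $T'Y=0$ and $Z'Y=-\theta Z'T$. The constant vector is orthogonal to $T$ and $Z$. In the regression on $\mathbf 1,T,Z$, the coefficient of $T$ is therefore

$$\frac{T'(I-ZZ')Y}{T'(I-ZZ')T}=\frac{\theta\rho}{1-\rho}.$$

The estimated difference is twice this. Since $Z'T=2M_1$, (A2) completes the proof of (5).

The nominal standard error of the coefficient is $\hat\sigma/\sqrt{n(1-\rho)}$, where $\hat\sigma^2\le|Y|^2/(n-p-2)\le2\theta$. As $\theta\ge1/8$, the $t$-statistic is at least $\rho\sqrt{\theta n/2}\ge\mu/\sqrt n$. Now use Corollary 1.

We turn to the construction of designs. The basic move is a random step to the boundary.

LEMMA A.1. *Let $W$ be a fractional assignment. Let $u^1,\dots,u^m$ be nonzero $n\times k$ matrices with zero row sums, vanishing wherever $W$ is 0 or 1. There are a number $\gamma>0$, a random index $\iota$, and a random scalar $\tau$ such that $W+\tau u^\iota$ is a fractional assignment with more zeros than $W$, and*

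$$E(\tau\mid\iota)=0,\qquad E(\tau^2\,1\{\iota=a\})=\gamma\quad\text{for each }a .$$

PROOF. Let $\tau_a^+,\tau_a^-$ be the largest numbers for which $W+\tau_a^+u^a$ and $W-\tau_a^-u^a$ are nonnegative. Both are positive and finite. Choose $\iota=a$ with probability $\gamma/(\tau_a^+\tau_a^-)$, where $\gamma$ is the normalizing constant. Then choose $\tau$ from $\{\tau_a^+,-\tau_a^-\}$ with mean 0. Its conditional second moment is $\tau_a^+\tau_a^-$. □

A sequence of such steps is a martingale with at most $nk$ steps. Each row stays in the unit ball. By orthogonality of martingale increments:

(A5) From any stopping time on, the conditional expectation of the sum of squared increments of a given row is at most 1.

PROOF OF PROPOSITION 2. Fix an ordering of the subjects, and number them accordingly. Put $H_m=h_1+\dots+h_m$. Since the span of $X$ contains the constants, $h_i\ge1/n$. For $j=0,1,\dots,\lceil\log_2(nd)\rceil$, let $m_j$ be the largest $m\ge0$ with $H_m\le2^j/n$. The last $m_j$ is $n$. We start at $W^0$ and run one stage for each $j$.

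*Step 1. The moves.* At any time in stage $j$, define two disjoint sets. The *active* set $A$ consists of the undecided subjects $i\le m_j$. The *buffer* $B$ consists of the subjects $i>m_j$ whose rows have no zero entry. Let

$$r=\#A,\qquad G=\sum_{i\in B}x_ix_i'\le I .$$

Let $V$ be the span of the eigenvectors of $G$ with eigenvalue below $1/2$. Let $G^-$ be the inverse of $G$ on $V^\perp$, and 0 on $V$. If $r\le2k\dim V$, the stage ends.

Otherwise, consider the matrices $v$ with zero row sums that are supported on the fractional entries of the active rows. They form a space of dimension at least $r$. We impose two restrictions.

First, $X'v_t\perp V$ for every $t$. This removes fewer than $r/2$ dimensions.

Second, regard $|X'v|^2$ as a quadratic form in the $kr$ variables $\sqrt{h_i}\,v_{it}$, $i\in A$. Its diagonal entries are 1, so at most $r/4$ eigenvalues exceed $4k$. Require the variables to be orthogonal to the corresponding eigenvectors.

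There remains a space $\mathcal S$ of dimension at least $r/4$, on which

$$|X'v|^2\le4k\sum_{i\in A}h_i|v_{i\cdot}|^2 .\tag{A6}$$

For $v\in\mathcal S$, define $w=w(v)$ by $w_{it}=-x_i'G^-X'v_t$ for $i\in B$, and $w_{it}=0$ otherwise. Its row sums are zero, and

$$X'w=-X'v,\qquad|w|^2=\sum_tv_t'XG^-X'v_t\le2|X'v|^2\le2|v|^2 .\tag{A7}$$

Take an orthonormal basis $v^a$ of $\mathcal S$, and apply Lemma A.1 to the matrices $v^a+w(v^a)$. Repeat, recomputing $A,B,G,V$, until the stage ends.

Claim (i) is now clear. In the last stage $B$ is empty and $\dim V=d$, which gives (ii).

*Step 2. Counting undecided subjects.* Let $\nu_j$ be the number of subjects $i>m_j$ who are outside the buffer at the end of stage $j$. Each has moved a distance of at least $\alpha/2$, and has done so entirely through the $w$'s. By orthogonality of increments, then (A7), (A6) and (A5),

$$\frac{\alpha^2}4E(\nu_j)\le E\sum|w|^2\le8kH_{m_j}.$$

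The sum is over the moves in stages $0,\dots,j$. At the end of stage $j$,

$$r\le2k\dim V\le4k\operatorname{trace}(I-G)=4k\sum_{i\notin B}h_i\le4k(H_{m_j}+\nu_j).$$

Decided subjects never move again. So the expected number of members of $F$ among the first $m_j$ subjects is at most $CH_{m_j}$.

Given $m\ge1$, take the least $j$ with $m\le m_j$. Then $H_{m_j}\le2^j/n\le2H_m$. Therefore

$$\sum_{i\le m}P(i\in F)\le C\sum_{i\le m}h_i\qquad\text{for every }m.\tag{A8}$$

*Step 3. Variances.* Consider one move $v+w(v)$, conditionally on the past. By Lemma A.1, $v$ has covariance $\gamma$ times the projection on $\mathcal S$. Thus $\gamma\le4E|v|^2/r$. By (A7), the linear map $v\mapsto v+w(v)$ has norm at most $\sqrt3$. The move therefore adds at most $3\gamma|b|^2$ to the variance in (iv).

Within a stage, $A$ only shrinks. Fix an integer $a\geq0$ and consider the period when $2^{a-1}<r\le2^a$. By (A5), the expected sum of $|v|^2$ over this period is at most $2^a$. So the expected sum of the $\gamma$'s is at most 8. There are $O(\log n)$ periods per stage and $O(\log n)$ stages. This proves (iv).

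*Step 4. Choosing the ordering.* Given nonnegative costs $c_i$, order the subjects by decreasing cost. Summation by parts in (A8) gives

$$\sum_ic_i[P(i\in F)-Ch_i]\le0 .$$

Apply the minimax theorem to the finite game in which one player picks an ordering, the other picks $i$, and the payoff is $P(i\in F)-Ch_i$. There is a random ordering for which (iii) holds for all $i$. Claims (i), (ii) and (iv) survive the mixing. □

Step 4 is an existence argument. For the bound $C\Lambda/n$ in Theorem 2, the proof below needs only the costs $c_i=h_i$, so it is enough to order the subjects by decreasing leverage.

LEMMA A.2. *Let $W$ be a fractional assignment with integer column sums $n_t$ and undecided set $F$. There is a random assignment $U$ with group sizes $n_t$ such that $\xi=U-W$ vanishes off the rows in $F$, has mean 0, and satisfies, for every vector $b$,*

$$E(b'\xi_t)^2\le\sum_{i\in F}b_i^2,\qquad E|X'\operatorname{diag}(b)\xi_t|^2\le\sum_{i\in F}h_ib_i^2.\tag{A9}$$

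PROOF. Join subject $i$ to treatment $t$ when $0<W_{it}<1$. Row and column sums are integers, so no vertex has degree 1. If there are any edges, there is a simple cycle. Put alternating signs on it, apply Lemma A.1 to the resulting matrix, and repeat.

A step $\Delta$ preserves column sums and has at most two nonzero entries in column $t$. Hence $(b'\Delta_t)^2\le2\sum_ib_i^2\Delta_{it}^2$. The expected sum of $\Delta_{it}^2$ over the steps is $W_{it}(1-W_{it})\le1/4$. This proves the first inequality. The second follows by applying the first to each column of $\operatorname{diag}(b)X$. □

PROOF OF THEOREM 2. Apply Proposition 2 with $W^0_{it}=\pi_t$. Then

$$X'W_t=\pi_tX'\mathbf 1 .\tag{A10}$$

In particular, the column sums are $n_t$, and $Z'W=0$. Obtain $U$ from Lemma A.2. Now $E(U_{it})=\pi_t$ and $M=Z'\xi$. Moreover,

$$|M|^2\le|\xi|^2\le2\#F\le4kd\le\alpha n/2 .$$

So $N-M'M\ge(\alpha n/2)I$, and the estimator is defined. The right side of the first equation in (A1) is $U'(I-ZZ')Y$, whose length is at most $n\sigma$. Thus $|\hat\beta|\le2\sigma/\alpha$.

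Split $Y=Y^*+Y^\circ$, where $Y^*_i=\sum_tW_{it}y_{it}$ and $Y^\circ_i=\sum_t\xi_{it}y_{it}$. By (A1),

$$N\hat\beta=U'Y-M'Z'Y^*+\psi,\qquad\psi=M'M\hat\beta-M'Z'Y^\circ .\tag{A11}$$

The first term has mean $N\beta$. The second has mean 0 given $W$. By (A9),

$$E|M|^2\le kE\sum_{i\in F}h_i,\qquad E|Z'Y^\circ|^2\le kE\sum_{i\in F}h_i|y_{i\cdot}|^2.\tag{A12}$$

By the Cauchy–Schwarz inequality,

$$E|\psi|\le C\sigma E|M|^2+\big(E|M|^2\,E|Z'Y^\circ|^2\big)^{1/2}.\tag{A13}$$

Substituting $P(i\in F)\le Ch_i$ gives $E|M|^2\le C\Lambda$ and (6). The two special cases follow from $\Lambda\le n\kappa^2$ and the definition of $\sigma$. □

PROOF OF THEOREM 3. *Step 1. The design.* Let $\varepsilon=(\log n)^{-3}$. Draw $U^0$ by complete randomization. Independently, form a set $R$ by including each subject with probability $\varepsilon$. Let $G_R=\sum_{i\in R}x_ix_i'$. Let $\eta_t$ be $U^0_t-\pi_t\mathbf 1$ with its entries in $R$ replaced by 0. When $G_R$ is invertible, set

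$$W^0_{it}=U^0_{it}\quad(i\notin R),\qquad W^0_{it}=\pi_t-x_i'G_R^{-1}X'\eta_t\quad(i\in R).$$

The rows of $W^0$ sum to 1, and $W^0$ satisfies (A10). Let $\Omega$ be the event that:

(a) $(\varepsilon/2)I\le G_R\le2\varepsilon I$;

(b) $X'\operatorname{diag}(U^0_t)X\ge(\alpha/2)I$ for all $t$;

(c) $W^0_{it}\ge\alpha/2$ for all $i\in R$ and all $t$.

Draw $(U^0,R)$ conditionally on $\Omega$. Apply Proposition 2 to the subjects in $R$, using the matrix with rows $x_i'G_R^{-1/2}$. Its leverages are at most $2\kappa/\varepsilon$. Leave the other rows alone, and call the result $W$. It satisfies (A10). Obtain $U$ from Lemma A.2.

Outside $R$, both $W$ and $U$ agree with $U^0$. By (a) and (b), for large $n$,

$$X'\operatorname{diag}(U_t)X\ge(\alpha/4)I,\qquad X'\operatorname{diag}(W_t)X\ge(\alpha/4)I .\tag{A14}$$

Also $|M|^2\le4kd\le4kn\kappa\le\alpha n/2$. So all the estimators are defined, and (A11)–(A13) apply.

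*Step 2. The conditioning is harmless.* We use two standard inequalities. Suppose the $I_i$ are independent 0–1 variables with mean $a$.

By the matrix Chernoff bound [Tropp (2012), Theorem 1.1], the eigenvalues of $\sum_iI_ix_ix_i'$ lie in $[a/2,2a]$, except with probability $2de^{-a/(8\kappa)}$.

By Hoeffding (1963), $P(|\sum_ib_i(I_i-a)|\ge u)\le2e^{-2u^2/|b|^2}$.

The column $U^0_t$ has the law of $(I_i)$ with $a=\pi_t$, conditioned on the sum taking its most likely value $n_t$. So both bounds hold for $U^0_t$ after multiplication by $n+1$.

This handles (a) and (b). Given an $R$ satisfying (a), the term $x_i'G_R^{-1}X'\eta_t$ has the form $b'(U^0_t-\pi_t\mathbf 1)$ with $|b|^2\le4\kappa/\varepsilon^2\le4(\log n)^{-2}$. This handles (c). Altogether,

$$P(\Omega^c)\le Cn^2e^{-c(\log n)^2}\le n^{-10}.$$

The assertion about total variation follows. Conditioning on $\Omega$ at most doubles the expectation of a nonnegative variable.

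Before conditioning, and given an $R$ satisfying (a), $W^0_{it}-\pi_t$ has mean 0 and is bounded by $n$. From now on, $P$ and $E$ refer to the actual design. We have shown that

$$|E(W_{it})-\pi_t|=|E(U_{it})-\pi_t|\le2n^{-9}.\tag{A15}$$

Furthermore, $P(i\in R)\le2\varepsilon$. So Proposition 2(iii) gives

$$P(i\in F)\le C\kappa .\tag{A16}$$

*Step 3. Linear statistics.* Under complete randomization, $b'(U^0_t-\pi_t\mathbf 1)$ has mean 0 and variance at most $|b|^2$. Fix $b$, and let $b_R$ be $b$ with its entries off $R$ replaced by 0. Then

$$b'(W_t-U^0_t)=b'(W_t-W^0_t)-b_R'(U^0_t-\pi_t\mathbf 1)-b_R'XG_R^{-1}X'\eta_t .$$

The first term has second moment at most $C\varepsilon(\log n)^2|b|^2$, by Proposition 2(iv). For the second term the bound is $2\varepsilon|b|^2$.

For the third, work with the law before conditioning. Given an $R$ satisfying (a), its second moment is at most $4|X'b_R|^2/\varepsilon^2$. The mean of $|X'b_R|^2$ is at most $\varepsilon^2|X'b|^2+\varepsilon\kappa|b|^2$.

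Combining the three bounds,

$$E[b'(W_t-U^0_t)]^2\le C\Big(|X'b|^2+\frac{|b|^2}{\log n}\Big),\qquad E[b'(W_t-\pi_t\mathbf 1)]^2\le C|b|^2.\tag{A17}$$

Since $X'e_t=0$, the first inequality shows that $e_t'W_t-e_t'U^0_t$ has second moment at most $Cn\sigma^2/\log n$. By (A15), $|E(e_t'W_t)|\le2n^{-8}\sigma$.

Because $\kappa\ge1/n$, it now suffices to write $n_t(\hat\beta_t-\beta_t)-e_t'W_t$ as a sum of terms of two kinds. A term of the *first kind* has mean 0 and second moment at most $Cn\sigma^2/\log n$. A term of the *second kind* has expected absolute value at most $Cn\kappa^2\sigma$.

*Step 4. ITT and multiple regression.* By (A10),

$$U_t'Y-n_t\beta_t=y_t'(U_t-\pi_t\mathbf 1)=e_t'W_t+y_t'\xi_t .$$

The term $y_t'\xi_t$ is of the first kind, by (A9) and (A16). This settles the ITT estimator.

For multiple regression, use (A11). Coordinate $t$ of $M'Z'Y^*$ is $\xi_t'ZZ'Y^*$. Given $R$ and $W$, it has mean 0. By (A9) and (a), its second moment is at most $2\varepsilon|Y^*|^2\le2\varepsilon n\sigma^2$. So it is of the first kind. By (A12), (A13) and (A16), the coordinates of $\psi$ are of the second kind.

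*Step 5. The interacted estimator.* Fix $t$. Let $q$ be the coefficient vector when $e_t$ is regressed on $X$ with weights $U_t$. Let $q^*$ be the coefficient vector with weights $W_t$, and put $e^*=e_t-Xq^*$. Subtracting a linear function of $X$ from the responses only shifts the coefficients. Hence $\hat\beta_t-\beta_t=\mathbf 1'Xq/n$.

One normal equation is $U_t'(e_t-Xq)=0$. With (A10), this gives

$$n_t(\hat\beta_t-\beta_t)=e_t'U_t-\xi_t'Xq=e_t'W_t+\xi_t'e^*-\xi_t'X(q-q^*).\tag{A18}$$

Since $X'\operatorname{diag}(W_t)e^*=0$, we also have

$$q-q^*=[X'\operatorname{diag}(U_t)X]^{-1}X'\operatorname{diag}(e^*)\xi_t .\tag{A19}$$

By (A14) and $X'e_t=0$,

$$|q^*|\le C|X'\operatorname{diag}(e_t)(W_t-\pi_t\mathbf 1)| .$$

Apply the second inequality in (A17) to each coordinate. This gives $E|q^*|^2\le C\sum_ih_ie_{it}^2\le C\kappa n\sigma^2$. With (A16),

$$E\sum_{i\in F}(e_i^*)^2\le2E\sum_{i\in F}e_{it}^2+2E|q^*|^2\le C\kappa n\sigma^2 .$$

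The vector $e^*$ is determined by $W$. So (A9) shows that $\xi_t'e^*$ is of the first kind. It also gives, with (A14), (A16) and (A19),

$$E|q-q^*|^2\le C\kappa^2n\sigma^2,\qquad E|X'\xi_t|^2\le C\kappa^2n .$$

By the Cauchy–Schwarz inequality, the last term in (A18) is of the second kind. □

PROOF OF THEOREM 4. (i) We use the following case of Theorem 5 in Li and Ding (2017). Suppose the $\pi_t$ have positive limits, the $e_t$ are centered, $e_s'e_t/n\to S_{st}$, and $\max e_{it}^2/n\to0$. Then, under complete randomization, the vector with coordinates $\sqrt n\,e_t'U^0_t/n_t$ converges in law to $N(0,\Sigma)$.

The last hypothesis holds here, because $e_{it}^2\le2y_{it}^2+2\kappa n\sigma^2$. The conclusion is unaffected by a change of $n^{-10}$ in total variation. The normal limits now follow from (8) and its version for ITT.

With $q$ as in Step 5,

$$n_t\hat S_t=\sum_iU_{it}e_{it}^2-q'X'\operatorname{diag}(U_t)Xq .$$

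The second term is at most $|q|^2$, whose mean is $O(\kappa n)=o(n)$. Replacing $U$ by $U^0$ changes the first term by at most $\sum_{i\in R}e_{it}^2$, whose mean is $O(\varepsilon n)=o(n)$. Under complete randomization, $\sum_iU^0_{it}e_{it}^2/n_t$ has mean $|e_t|^2/n$ and variance at most $\sum_ie_{it}^4/n_t^2\to0$. Thus $\hat S_t\to S_{tt}$ in probability.

(ii) Suppose every $\sqrt nD_{ts}$ had a centered normal limit, possibly degenerate. By tightness, these variables converge jointly along a subsequence on which the weights in (4) converge too. The limit of $\sqrt n$ times the left side of (4) then has mean 0. By Theorem 1 and Corollary 1, that limit is at least $(\alpha^3/192)\liminf d^2/n^{3/2}$, which is positive. This is a contradiction. □
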